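\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\et}{\wedge}
\newcommand{\imp}{\rightarrow}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\hC}{\widehat{\mathsf{C}}}
\newcommand{\df}{\mathsf{d}}
\newcommand{\ent}{\rightsquigarrow}
\newcommand{\bient}{\leftrightsquigarrow}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sd}{\mathbf{S5}^{\mathsf{d}}}
\newcommand{\St}{\mathbf{S5}^{\top}}
\newcommand{\Sbow}{\mathbf{S5}^{\bowtie}}
\newcommand{\I}[1]{[\![#1]\!]}

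\begin{document}

\title{Finite axiomatizations of three-valued epistemic logic\\ for impure simplicial complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Ditmarsch and Kuznets interpret epistemic logic on impure simplicial complexes with three truth values, and prove a version of {\bf S5} sound. A complete system was later obtained in which modus ponens carries a semantic side condition. We show that, for each finite set of at least two agents, the logic has a Hilbert system of finitely many schemata, without side conditions, that is sound and strongly complete for global consequence. The same holds after adding distributed knowledge of non-empty groups, life atoms stating that an agent is alive, or both. With common knowledge we obtain strong completeness by means of an infinitary rule. We also determine when finitely many schemata suffice for the validities with common knowledge and without life atoms. Assuming that agents have infinitely many local variables and that rules must preserve validity in each model, they suffice for two agents and not for three or more.
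\end{abstract}

\section{Introduction}

A simplicial complex describes the possible configurations of a distributed system: vertices are local states of processes, and simplices are sets of compatible local states \cite{HKR}. Epistemic logic can be interpreted directly on such a complex. If every process takes part in every maximal simplex, the resulting logic is {\bf S5} with an axiom saying that processes know their own variables \cite{GLR21}.

Crashes make the complex impure. For that case van Ditmarsch and Kuznets \cite{DK} gave a semantics in which a formula about a crashed process may be undefined, and in which a formula is valid if it is never false. Familiar rules of inference then break down.

\begin{example}\label{ex.intro}
In the model below, agents $a,b,c$ are alive in the triangles $X$ and $Z$, and $c$ is dead in the edge $Y$. The variable $p_c$ is true in $X$, false in $Z$, and undefined in $Y$.
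\begin{center}
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1.5pt}]
\filldraw[fill=gray!25] (0,0)--(2,0)--(1,1.7)--cycle;
\filldraw[fill=gray!25] (4,0)--(6,0)--(5,1.7)--cycle;
\draw (2,0)--node[above]{$Y$}(4,0);
\node[v] at (0,0){$b$}; \node[v] at (2,0){$a$}; \node[v] at (1,1.7){$1_c$};
\node[v] at (4,0){$b$}; \node[v] at (6,0){$a$}; \node[v] at (5,1.7){$0_c$};
\node at (1,.6){$X$}; \node at (5,.6){$Z$};
\end{tikzpicture}
\end{center}
An agent knows $p_c$ if, among the simplices containing her vertex, $p_c$ is true in some and false in none. So $\psi=K_ap_c\eq K_bp_c$ is true in $X$ and $Z$ and false in $Y$. Both $p_c\vee\neg p_c$ and $(p_c\vee\neg p_c)\imp\psi$ are false nowhere, hence modus ponens fails in this model. The induction rule for common knowledge fails too: $p_c\imp(K_ap_c\et K_bp_c)$ is false nowhere, yet in $X$ it is not common knowledge between $a$ and $b$ that $p_c$.
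\end{example}

The main theorem of \cite{DK} is the soundness of a system $\St$. Randrianomentsoa, van Ditmarsch and Kuznets \cite{RDK} then proved completeness of another system, $\Sbow$. Its modus ponens is restricted by \emph{definability consequence}, the relation that one formula is defined wherever another is, in all models. The rule therefore refers to the semantics that it is meant to axiomatize. Distributed knowledge and life atoms were added to the semantics in \cite{DKR}, where their axiomatization was left open. Common knowledge is listed as further research in \cite{DK}.

\paragraph*{Our results.}
Fix a finite set of at least two agents, each with a countably infinite set of local variables.
\begin{enumerate}
\item We give a Hilbert system $\Sd$ of finitely many schemata, with no side conditions and no recursively defined operations on formulas. It is sound and strongly complete for global consequence (Theorem~\ref{thm.main}). This holds for the language of \cite{DK}, and for its extensions with distributed knowledge of non-empty groups, with life atoms, and with both. We also show that $\St$ is incomplete (Proposition~\ref{prop.incomplete}).
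\item Each of these languages can be extended with common knowledge. Strong completeness is retained with the help of an infinitary rule (Theorem~\ref{thm.omega}).
\item With common knowledge and without life atoms, the validities can be derived by finitely many schematic rules that preserve validity in each model if and only if there are two agents (Theorem~\ref{thm.nonfinite} and Proposition~\ref{prop.two}). For three or more agents, even infinitely many such rules fail if there is a bound on the number of local variables in a rule.
\end{enumerate}
To our knowledge, none of the extended languages had a complete axiomatization in this semantics.

\paragraph*{Relevance for distributed computing.}
Distributed knowledge describes which faces two configurations share, life atoms describe who has crashed, and common knowledge describes connectivity. These are the ingredients of many impossibility arguments. For the first two we obtain proofs whose steps can be checked by matching against a fixed finite list of patterns. For connectivity, the obstacle is that an invariant may become undefined along a path, as $p_c$ does in Example~\ref{ex.intro}.

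\paragraph*{Survey of related works.}
Closest to this paper are \cite{DK,RDK,DKR}. Bisimulation for the same semantics is studied in \cite{BDKR}. Two-valued logics of impure complexes are axiomatized in \cite{GLR22,GKLR,Yang}. The propositional base of our logic is paraconsistent weak Kleene logic, for which a finite Hilbert system was found in \cite{GMR}. Section~\ref{sec.comparison} says which ideas we take from these and other works.

\paragraph*{Outline of our contribution.}
Sections~\ref{sec.prelim} and~\ref{sec.semantics} recall the models and the semantics. Section~\ref{sec.ax} introduces $\Sd$ and proves soundness, and Section~\ref{sec.complete} proves completeness. Section~\ref{sec.common} treats common knowledge. Sections~\ref{sec.comparison} and~\ref{sec.further} discuss the literature and open questions.

\section{Technical preliminaries: languages and complexes}\label{sec.prelim}

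Let $A$ be a finite set of agents with $|A|\geq2$. Each $a\in A$ has a countably infinite set $P_a$ of \emph{local variables} $p_a,q_a,\dots$, and these sets are pairwise disjoint. Let $\G$ be a family of non-empty subsets of $A$ that contains all singletons.

\begin{definition}[Languages]
The language $\lang^\downarrow_\G$ is given by
\[ \phi ::= p_a \mid a_\downarrow \mid \neg\phi \mid (\phi\et\phi) \mid \hD_B\phi \qquad (a\in A,\ p_a\in P_a,\ B\in\G). \]
The language $\lang_\G$ omits the \emph{life atoms} $a_\downarrow$. We write $\lang$ for either language.
\end{definition}

We use the usual abbreviations $\vee,\imp,\eq$, and
\[ \hK_a\phi:=\hD_{\{a\}}\phi,\qquad K_a\phi:=\neg\hK_a\neg\phi,\qquad \df\phi:=\neg(\phi\et\neg\phi),\qquad \top_B:=\bigwedge_{a\in B}\df p_a, \]
where any choice of $p_a\in P_a$ is allowed and $\top_a$ means $\top_{\{a\}}$. Distributed knowledge is $\neg\hD_B\neg\phi$. If $\G$ consists of the singletons, $\lang_\G$ is the language of \cite{DK,RDK}.

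\begin{definition}[Simplicial model]
A \emph{simplicial model} is a triple $\C=(C,\chi,\ell)$. Here $C$ is a non-empty family of non-empty finite sets of \emph{vertices}, closed under non-empty subsets. Its members are \emph{simplices}. The map $\chi$ colours vertices with agents and is injective on each simplex. The map $\ell$ assigns to each vertex $v$ a set $\ell(v)\subseteq P_{\chi(v)}$.
\end{definition}

We put $\ell(X)=\bigcup_{v\in X}\ell(v)$. Maximal simplices are \emph{facets}, and every simplex lies in a facet because $A$ is finite. A model is \emph{pure} if $\chi(X)=A$ for all facets $X$. We write $X\sim_BY$ if $B\subseteq\chi(X\cap Y)$, and $\sim_a$ for $\sim_{\{a\}}$. These relations are symmetric and transitive.

\section{Three-valued epistemic logic on simplicial models}\label{sec.semantics}

\begin{definition}[Definability and satisfaction \cite{DK,DKR}]\label{def.sem}
For a simplex $X$ of $\C$, and leaving $\C$ implicit:
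\[\begin{array}{lcl@{\qquad}lcl}
X\bowtie p_a&\text{iff}&a\in\chi(X) & X\models p_a&\text{iff}&p_a\in\ell(X)\\
X\bowtie a_\downarrow&\text{iff}&X\text{ is a facet} & X\models a_\downarrow&\text{iff}&X\text{ is a facet and }a\in\chi(X)\\
X\bowtie\neg\phi&\text{iff}&X\bowtie\phi & X\models\neg\phi&\text{iff}&X\bowtie\phi\text{ and }X\not\models\phi\\
X\bowtie\phi\et\psi&\text{iff}&X\bowtie\phi\text{ and }X\bowtie\psi & X\models\phi\et\psi&\text{iff}&X\models\phi\text{ and }X\models\psi\\
X\bowtie\hD_B\phi&\text{iff}&\exists Y\sim_BX:\ Y\bowtie\phi & X\models\hD_B\phi&\text{iff}&\exists Y\sim_BX:\ Y\models\phi
\end{array}\]
Formula $\phi$ is \emph{defined} at $X$ if $X\bowtie\phi$, \emph{true} if $X\models\phi$, and \emph{false} if $X\models\neg\phi$. It is \emph{valid in $\C$} if it is false at no simplex of $\C$, and \emph{valid} if it is valid in all models. It is a \emph{global consequence} of a set $\Theta$, written $\Theta\models\phi$, if it is valid in every model in which all members of $\Theta$ are valid.
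\end{definition}

By induction, truth implies definability. So every formula is exactly one of true, false and undefined, and $\neg\phi$ is false iff $\phi$ is true. The formula $\df\phi$ is true where $\phi$ is defined and is undefined elsewhere. At a simplex with $\chi(X)=A$ all formulas are defined.

\begin{lemma}[Monotonicity \cite{DK,DKR}]\label{lem.mono}
If $X\subseteq Y$ are simplices and $\phi$ is defined at $X$, then $\phi$ is defined at $Y$ and has the same truth value there.
\end{lemma}
\begin{proof}
By induction on $\phi$. Local variables and connectives are immediate. If $a_\downarrow$ is defined at $X$, then $X=Y$. If $\hD_B\psi$ is defined at $X$, then $X\sim_BY$, so $X$ and $Y$ are $\sim_B$-related to the same simplices.
\end{proof}

Consequently the modal clauses may be restricted to facets $Y$, and
\begin{equation}\label{eq.nowhere}
\neg\gamma\text{ is valid in }\C\quad\text{iff}\quad\gamma\text{ is true at no facet of }\C.
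\end{equation}

\section{Axiomatization}\label{sec.ax}

A \emph{schema} is built like a formula, but may also contain \emph{formula letters}. A \emph{schematic rule} has finitely many schemata as premises and one as conclusion. An axiom is a rule without premises. An \emph{instance} of a rule results from uniformly replacing its local variables by local variables of the same agents, and then its letters by arbitrary formulas. A rule is \emph{sound} if, for each instance and each model, validity of the premises in that model implies validity of the conclusion in that model.

Our rules should be read through \eqref{eq.nowhere}: they reason about which formulas are true nowhere. We write premises to the left of $/$, and use $/\!/$ for a rule together with its converse. For schemata $\alpha,\beta$ and a new letter $\gamma$,
\[ \alpha\ent\beta\qquad\text{names the rule}\qquad \neg(\beta\et\gamma)\ /\ \neg(\alpha\et\gamma), \]
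and $\alpha\bient\beta$ names the two rules $\alpha\ent\beta$ and $\beta\ent\alpha$.

\begin{definition}[Axiomatization $\Sd$]
For $\lang_\G$ the system has the rules
\[\begin{array}{l|l}
\mathbf{Ax}&\neg(\phi\et\neg\phi)\\
\mathbf{DN}&\phi\ /\!/\ \neg\neg\phi\\
\mathbf{W}&\neg\phi\ /\ \neg(\phi\et\psi)\\
\mathbf{Ex}&\neg(\phi\et\psi)\ /\ \neg(\psi\et\phi)\\
\mathbf{Ct}&\neg(\phi\et\phi)\ /\ \neg\phi\\
\mathbf{As}&\neg(\phi\et(\psi\et\gamma))\ /\!/\ \neg((\phi\et\psi)\et\gamma)\\
\mathbf{Cut}&\neg(\phi\et\gamma),\ \neg(\neg\phi\et\gamma)\ /\ \neg(\df\phi\et\gamma)\\
\mathbf{Shift}&\neg(\phi\et\hD_B\psi)\ /\ \neg(\hD_B\phi\et\psi)
\end{array}\]
and the rules
\[\begin{array}{l|l@{\qquad\quad}l|l}
\mathbf{d}&\phi\ent\df\phi & \mathbf{T}&\phi\et\top_B\ent\hD_B\phi\\
\mathbf{d}_\neg&\df\phi\bient\df\neg\phi & \mathbf{4}&\hD_B\hD_B\phi\ent\hD_B\phi\\
\mathbf{d}_\et&\df\phi\et\df\psi\bient\df(\phi\et\psi) & \mathbf{L}&\hK_ap_a\ent p_a\\
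\mathbf{d}_D&\hD_B\df\phi\bient\df\hD_B\phi & \mathbf{Al}&\hK_a\phi\ent\df p_a\\
& & \mathbf{Mon}&\hD_{B'}\phi\ent\hD_B\phi
\end{array}\]
for $a\in A$ and $B,B'\in\G$ with $B\subseteq B'$. For $\lang^\downarrow_\G$ we add, for $a\in A$, $B\in\G$ and $c\in A\setminus B$,
\[\begin{array}{l|l@{\qquad\quad}l|l}
\mathbf{d}_\downarrow&\phi\ent\df a_\downarrow & \mathbf{NE}&\neg\bigwedge_{e\in A}\neg e_\downarrow\\
\mathbf{Life}&a_\downarrow\bient\df p_a & \mathbf{Max}&\neg\big(\hD_Bc_\downarrow\et\bigwedge_{e\in A\setminus B}\neg e_\downarrow\big)
\end{array}\]
We write $\Theta\vdash\phi$ if $\phi$ is in the least set that contains $\Theta$ and is closed under all instances of the rules.
\end{definition}

As $A$ is finite, these are finitely many schematic rules. Note that $\df\phi$ is a fixed Boolean schema, and does not depend on how $\phi$ is built.

\begin{example}
Necessitation is derivable. From $\phi$ we get $\neg\neg\phi$ by {\bf DN}, then $\neg(\neg\phi\et\hK_a\hK_a\neg\phi)$ by {\bf W}, then $\neg(\hK_a\neg\phi\et\hK_a\neg\phi)$ by {\bf Shift}, and finally $K_a\phi$ by {\bf Ct}.
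\end{example}

\begin{proposition}\label{prop.sound}
All rules of $\Sd$ are sound.
\end{proposition}
\begin{proof}
For {\bf DN}, the formulas $\phi$ and $\neg\neg\phi$ are false at the same simplices. For the other rules we use \eqref{eq.nowhere}, which makes {\bf Ax}, {\bf W}, {\bf Ex}, {\bf Ct} and {\bf As} immediate. For {\bf Cut}, where $\df\phi\et\gamma$ is true, so is one of $\phi\et\gamma$ and $\neg\phi\et\gamma$. For {\bf Shift}, let $\hD_B\phi\et\psi$ be true at $X$. Then $\phi$ is true at a facet $Y\sim_BX$, and $\phi\et\hD_B\psi$ is true at $Y$ by symmetry.

A rule $\alpha\ent\beta$ is sound if $\beta$ is true at every facet where $\alpha$ is true. Rule {\bf d} then says that truth implies definability, and $\mathbf d_\neg$, $\mathbf d_\et$, $\mathbf d_D$, $\mathbf d_\downarrow$ restate the clauses for $\bowtie$. Rule {\bf T} holds because $B\subseteq\chi(X)$ implies $X\sim_BX$, rule {\bf 4} by transitivity, and {\bf Mon} because ${\sim_{B'}}\subseteq{\sim_B}$. Rules {\bf L} and {\bf Al} hold because $\sim_a$-related simplices share an $a$-vertex. At a facet $X$, both sides of {\bf Life} say that $a\in\chi(X)$.

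Axiom {\bf NE} holds because facets are non-empty. For {\bf Max}, let $X$ be a facet with $\chi(X)\subseteq B$. If $X\sim_BY$, then $X\subseteq Y$, so $Y=X$ and $c_\downarrow$ is not true at $Y$.
\end{proof}

\begin{theorem}\label{thm.main}
Let $\lang$ be $\lang_\G$ or $\lang_\G^\downarrow$. For all $\Theta\subseteq\lang$ and $\phi\in\lang$, we have $\Theta\vdash\phi$ in $\Sd$ iff $\Theta\models\phi$.
\end{theorem}

One direction is Proposition~\ref{prop.sound}, and the other is proved in Section~\ref{sec.complete}. In particular, every instance of every sound rule is derivable in $\Sd$.

For comparison, the system $\St$ of \cite{DK} uses the operation given by $p_a^\top=p_a\vee\neg p_a$, $(\neg\phi)^\top=\phi^\top$, $(\phi\et\psi)^\top=\phi^\top\et\psi^\top$ and $(\hK_a\phi)^\top=\hK_a\phi^\top$. Its axioms are the instances of tautologies and
\begin{gather*}
K_ap_a\vee K_a\neg p_a,\qquad K_a\phi\imp\phi,\qquad K_a\phi\imp K_aK_a\phi,\qquad \hK_a\phi\imp K_a\hK_a\phi,\\
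K_a(\phi\imp\psi)\imp(K_a\phi\imp K_a(\phi^\top\imp\psi)).
\end{gather*}
Its rules are $\phi\,/\,K_a\phi$ and $\phi,\ \phi\imp\psi\,/\,\phi^\top\imp\psi$.

\begin{proposition}\label{prop.incomplete}
For $a\neq b$, the formula $K_ap_b\imp\hK_ap_b$ is valid but not derivable in $\St$.
\end{proposition}
\begin{proof}
If $K_ap_b$ is true at $X$, then $p_b$ is defined and not false at some $Y\sim_aX$. This gives validity.

Now alter one clause of Definition~\ref{def.sem}: let $\hK_a\phi$ be defined at $X$ iff $a\in\chi(X)$. Then $K_a\phi$ is true at $X$ iff $a\in\chi(X)$ and $\phi$ is false at no $Y\sim_aX$. Tautologies and the next four axioms are still never false, and necessitation preserves this property. The formulas $\phi$ and $\phi^\top$ are defined at the same simplices. Hence wherever $\phi^\top\imp\psi$ is false, so is $\phi$ or $\phi\imp\psi$. This takes care of the last axiom and the second rule. So no theorem of $\St$ is ever false in the altered semantics. But $K_ap_b\imp\hK_ap_b$ is false in it at an isolated $a$-vertex.
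\end{proof}

\section{Completeness}\label{sec.complete}

\subsection{Refutability}

Fix $\Theta$. Call $\gamma$ \emph{refutable} if $\Theta\vdash\neg\gamma$. Write $\alpha\leq\beta$ if, for every $\gamma$, refutability of $\beta\et\gamma$ implies refutability of $\alpha\et\gamma$. This is a preorder, and it contains every instance of a rule $\alpha\ent\beta$ of the system.

The next lemma is what replaces the side conditions of $\Sbow$. It shows that {\bf Shift} lets the rules $\alpha\ent\beta$ act under any nesting of conjunctions and diamonds. We write $\hD$ for a fixed $\hD_B$.

\begin{lemma}\label{lem.order}\leavevmode
\begin{enumerate}
\item $\alpha\et\beta$ is a greatest lower bound of $\alpha$ and $\beta$.
\item If $\alpha\leq\beta$ and $\beta$ is refutable, so is $\alpha$.
\item $\alpha\et\hD\beta$ is refutable iff $\hD\alpha\et\beta$ is refutable.
\item If $\alpha\leq\beta$, then $\hD\alpha\leq\hD\beta$. If $\alpha$ is refutable, so is $\hD\alpha$.
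\item $\hD\alpha\et\beta\leq\hD(\alpha\et\hD\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi\Imp\zeta$ mean that $\zeta$ is refutable if $\xi$ is.

1. That $\alpha\et\beta$ is a lower bound follows from {\bf W}, {\bf Ex} and {\bf As}:
\begin{gather*}
\beta\et\gamma\Imp(\beta\et\gamma)\et\alpha\Imp\alpha\et(\beta\et\gamma)\Imp(\alpha\et\beta)\et\gamma,\\
\alpha\et\gamma\Imp\gamma\et\alpha\Imp(\gamma\et\alpha)\et\beta\Imp\gamma\et(\alpha\et\beta)\Imp(\alpha\et\beta)\et\gamma.
\end{gather*}
Let $\delta\leq\alpha$ and $\delta\leq\beta$. Then $\delta\et\gamma\leq\alpha$, and $\delta\et\gamma\leq\beta\et\gamma$ by {\bf As}. Therefore
\begin{align*}
(\alpha\et\beta)\et\gamma&\Imp\alpha\et(\beta\et\gamma)\Imp(\delta\et\gamma)\et(\beta\et\gamma)\\
&\Imp(\beta\et\gamma)\et(\delta\et\gamma)\Imp(\delta\et\gamma)\et(\delta\et\gamma)\Imp\delta\et\gamma.
\end{align*}

2. We have $\beta\Imp\beta\et\alpha\Imp\alpha\et\alpha\Imp\alpha$.

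3. One direction is {\bf Shift}. For the other, apply {\bf Ex}, {\bf Shift} and {\bf Ex}.

4. By item 3, $\hD\beta\et\gamma\Imp\beta\et\hD\gamma\Imp\alpha\et\hD\gamma\Imp\hD\alpha\et\gamma$. For the second claim, $\alpha\Imp\alpha\et\hD\hD\alpha\Imp\hD\alpha\et\hD\alpha\Imp\hD\alpha$.

5. Items 1 and 4 give $\alpha\et\hD(\beta\et\gamma)\leq(\alpha\et\hD\beta)\et\hD\gamma$. So by items 2 and 3,
\[ \hD(\alpha\et\hD\beta)\et\gamma\Imp(\alpha\et\hD\beta)\et\hD\gamma\Imp\alpha\et\hD(\beta\et\gamma)\Imp\hD\alpha\et(\beta\et\gamma), \]
and {\bf As} finishes the proof.
\end{proof}

By items 1 and 2 we may reorder and rebracket conjunctions, and we do so without mention.

\subsection{Saturated sets}

\begin{definition}
A non-empty set $\Gamma$ of formulas is \emph{saturated} if it is upward closed under $\leq$, is closed under $\et$, has no refutable member, and contains $\psi$ or $\neg\psi$ whenever it contains $\df\psi$.
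\end{definition}

By $\mathbf d$, $\mathbf d_\neg$ and {\bf Ax}, a saturated set satisfies
\begin{equation}\label{eq.neg}
\neg\psi\in\Gamma\quad\text{iff}\quad\df\psi\in\Gamma\text{ and }\psi\notin\Gamma.
\end{equation}

\begin{lemma}[Extension]\label{lem.ext}
Let $\Pi$ be an upward closed set of non-refutable formulas such that
\begin{equation}\label{eq.split}
\delta\et\df\psi\in\Pi\quad\text{implies}\quad\delta\et\psi\in\Pi\text{ or }\delta\et\neg\psi\in\Pi.
\end{equation}
Then each $\phi\in\Pi$ belongs to a saturated $\Delta\subseteq\Pi$ that is maximal in this sense: if $\psi\notin\Delta$, then $\delta\et\psi\notin\Pi$ for some $\delta\in\Delta$.
\end{lemma}
\begin{proof}
Enumerate the formulas as $\xi_0,\xi_1,\dots$ and put $\delta_0=\phi$. Let $\delta_{i+1}$ be $\delta_i\et\xi_i$ if this is in $\Pi$, and $\delta_i$ otherwise. Put $\Delta=\{\psi\mid\delta_i\leq\psi\text{ for some }i\}$. This is a subset of $\Pi$ that is upward closed and closed under $\et$. If $\xi_i\notin\Delta$, then $\delta_i\et\xi_i\notin\Pi$, which is maximality.

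Suppose that $\df\psi\in\Delta$ and $\psi,\neg\psi\notin\Delta$. Conjoining two witnesses of maximality, we find $\delta\in\Delta$ with $\delta\et\psi\notin\Pi$ and $\delta\et\neg\psi\notin\Pi$. As $\delta\et\df\psi\in\Delta\subseteq\Pi$, this contradicts \eqref{eq.split}.
\end{proof}

By Lemma~\ref{lem.order}.2 and {\bf Cut}, the set of all non-refutable formulas is such a $\Pi$. So every non-refutable formula belongs to a saturated set.

For saturated $\Gamma,\Delta$ and $B\in\G$, let $\Gamma R_B\Delta$ mean that $\hD_B\delta\in\Gamma$ for all $\delta\in\Delta$ and $\hD_B\gamma\in\Delta$ for all $\gamma\in\Gamma$. We write $R_a$ for $R_{\{a\}}$.

\begin{lemma}[Existence]\label{lem.exist}
If $\Gamma$ is saturated and $\hD_B\phi\in\Gamma$, then there is a saturated $\Delta$ with $\phi\in\Delta$ and $\Gamma R_B\Delta$.
\end{lemma}
\begin{proof}
Let $\Pi=\{\delta\mid\hD\delta\in\Gamma\}$. By Lemma~\ref{lem.order}.4 it is upward closed and has no refutable member.

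Suppose that \eqref{eq.split} fails for $\delta$ and $\psi$, and let $\psi'$ range over $\psi$ and $\neg\psi$. By $\mathbf d$, $\mathbf d_\neg$ and $\mathbf d_\et$ we have $\delta\et\df\psi\leq\df(\delta\et\psi')$. Hence
\[ \hD(\delta\et\df\psi)\leq\hD\df(\delta\et\psi')\leq\df\hD(\delta\et\psi'). \]
The first formula is in $\Gamma$ and $\hD(\delta\et\psi')$ is not, so $\neg\hD(\delta\et\psi')\in\Gamma$. Let $\gamma\in\Gamma$ be the conjunction of these two negations. By {\bf Ax}, both formulas $\hD(\delta\et\psi')\et\gamma$ are refutable. By Lemma~\ref{lem.order}.3, so are both formulas $\psi'\et(\delta\et\hD\gamma)$. By {\bf Cut}, $\df\psi\et(\delta\et\hD\gamma)$ is refutable, and by Lemma~\ref{lem.order}.3 again so is $\hD(\delta\et\df\psi)\et\gamma$. But this formula is in $\Gamma$, a contradiction.

Now take $\Delta\subseteq\Pi$ with $\phi\in\Delta$ from Lemma~\ref{lem.ext}. The inclusion is the first half of $\Gamma R_B\Delta$. For the second half let $\gamma\in\Gamma$. For every $\delta\in\Delta$ we have $\hD\delta\et\gamma\in\Gamma$, and so $\delta\et\hD\gamma\in\Pi$ by Lemma~\ref{lem.order}.5. Maximality gives $\hD\gamma\in\Delta$.
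\end{proof}

Put $A(\Gamma)=\{a\mid\df p_a\in\Gamma\}$. The choice of $p_a$ does not matter, since $\df p_a\leq\hK_a\df p_a\leq\df q_a$ by {\bf T} and {\bf Al}.

\begin{lemma}\label{lem.rel}
Let $\Gamma,\Delta$ be saturated and $B,B'\in\G$.
\begin{enumerate}
\item $R_B$ is symmetric and transitive, and $R_{B'}\subseteq R_B$ if $B\subseteq B'$.
\item If $\Gamma$ contains a formula $\hD_B\psi$, and in particular if $\Gamma R_B\Delta$, then $B\subseteq A(\Gamma)$. If $B\subseteq A(\Gamma)$, then $\Gamma R_B\Gamma$.
\item If $\Gamma R_a\Delta$, then $\Gamma\cap P_a=\Delta\cap P_a$.
\item $A(\Gamma)\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from the definition, {\bf 4} and {\bf Mon}. Item 2 follows from {\bf Mon}, {\bf Al} and {\bf T}, and item 3 from {\bf L}.

For item 4, first suppose that the language has life atoms. By $\mathbf d_\downarrow$, {\bf Life} and \eqref{eq.neg},
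\begin{equation}\label{eq.life}
a_\downarrow\in\Gamma\text{ iff }a\in A(\Gamma),\qquad\neg a_\downarrow\in\Gamma\text{ iff }a\notin A(\Gamma),
\end{equation}
so {\bf NE} gives the claim. Without life atoms, take $\psi$ of least length with $\df\psi\in\Gamma$. It exists by {\bf d}. By $\mathbf d_\neg$ and $\mathbf d_\et$ it is not a negation or a conjunction. If it is a variable we are done. If it is $\hD_B\xi$, then $\hD_B\df\xi\in\Gamma$ and item 2 applies.
\end{proof}

\subsection{The simplicial model}

Fix a saturated set $\Gamma_0$. A \emph{node} is a sequence $n=(\Gamma_0,B_1,\Gamma_1,\dots,B_k,\Gamma_k)$ of saturated sets and members of $\G$, with $k\geq0$ and $\Gamma_{i-1}R_{B_i}\Gamma_i$. We write $\Gamma_n$ for its last set. The nodes form a tree, in which $n$ is joined to $(n,B,\Delta)$ by an edge labelled $B$. Let $[n]_a$ be the set of nodes $m$ such that every label on the tree path between $n$ and $m$ contains $a$. Put
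\[ X_n=\{(a,[n]_a)\mid a\in A(\Gamma_n)\},\qquad\chi(a,[n]_a)=a,\qquad\ell(a,[n]_a)=\Gamma_n\cap P_a. \]
By Lemma~\ref{lem.rel}, each $X_n$ is non-empty and $\ell$ is well defined. The non-empty subsets of the sets $X_n$ thus form a simplicial model $\C$.

\begin{lemma}\label{lem.tree}
Let $n$ be a node, $B\in\G$, and $\theta$ a formula.
\begin{enumerate}
\item $\hD_B\theta\in\Gamma_n$ iff $\theta\in\Gamma_m$ for some node $m$ with $X_n\sim_BX_m$.
\item If the language has life atoms, then $X_n$ is a facet.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $\hD_B\theta\in\Gamma_n$, Lemma~\ref{lem.exist} gives a node $m=(n,B,\Delta)$ with $\theta\in\Delta$, and $X_n\sim_BX_m$ by Lemma~\ref{lem.rel}.2. Conversely, let $X_n\sim_BX_m$. Then $B\subseteq A(\Gamma_n)$, and every label on the path between $n$ and $m$ includes $B$. So $\Gamma_nR_B\Gamma_m$, by Lemma~\ref{lem.rel}.2 if $n=m$ and by Lemma~\ref{lem.rel}.1 otherwise. Hence $\theta\in\Gamma_m$ implies $\hD_B\theta\in\Gamma_n$.

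2. Suppose $X_n\subsetneq X_m$. Let $U=A(\Gamma_n)$ and $c\in A(\Gamma_m)\setminus U$. Every label on the path from $n$ to $m$ includes $U$, and the first label is included in $U$ by Lemma~\ref{lem.rel}.2. So $U\in\G$. By item 1 and \eqref{eq.life}, $\Gamma_n$ contains $\hD_Uc_\downarrow$ and all $\neg e_\downarrow$ with $e\notin U$. This contradicts {\bf Max}.
\end{proof}

\begin{lemma}[Truth]\label{lem.truth}
For all formulas $\phi$ and nodes $n$,
\[ X_n\models\phi\ \text{ iff }\ \phi\in\Gamma_n,\qquad\text{and}\qquad X_n\bowtie\phi\ \text{ iff }\ \df\phi\in\Gamma_n. \]
\end{lemma}
\begin{proof}
We prove both claims by one induction on $\phi$.
\begin{itemize}
\item For $p_a$ they hold by the construction and {\bf d}.
\item For $a_\downarrow$ use Lemma~\ref{lem.tree}.2, \eqref{eq.life} and $\mathbf d_\downarrow$.
\item For $\neg\psi$ use \eqref{eq.neg} and $\mathbf d_\neg$.
\item For $\psi\et\xi$ use Lemma~\ref{lem.order}.1 and $\mathbf d_\et$.
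\item Let $\phi=\hD_B\psi$. Every simplex lies in some $X_m$. So by Lemma~\ref{lem.mono}, $\phi$ is true at $X_n$ iff $\psi$ is true at some $X_m\sim_BX_n$. By the induction hypothesis and Lemma~\ref{lem.tree}.1, this holds iff $\hD_B\psi\in\Gamma_n$. In the same way, taking $\theta=\df\psi$ in Lemma~\ref{lem.tree}.1, $\phi$ is defined at $X_n$ iff $\hD_B\df\psi\in\Gamma_n$. By $\mathbf d_D$ this holds iff $\df\phi\in\Gamma_n$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Suppose $\Theta\nvdash\phi$. By {\bf DN}, $\neg\phi$ is not refutable, so it belongs to a saturated set $\Gamma_0$. In the model $\C$ built from $\Gamma_0$, the formula $\phi$ is false at the simplex of the root, by Lemma~\ref{lem.truth}. Let $\theta\in\Theta$. By {\bf DN}, $\neg\theta$ is refutable, so it belongs to no $\Gamma_n$. Hence $\theta$ is false at no $X_n$, and by Lemma~\ref{lem.mono} at no simplex of $\C$. Therefore $\Theta\not\models\phi$.
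\end{proof}

\section{Common knowledge}\label{sec.common}

Let $\lang^\CK$ extend $\lang$ with a modality $\hC_B$ for every non-empty $B\subseteq A$, and put $\CK_B\phi=\neg\hC_B\neg\phi$. Let $\approx_B$ be the transitive closure of $\bigcup_{a\in B}\sim_a$. We interpret $\hC_B$ by the two clauses for $\hD_B$ in Definition~\ref{def.sem}, with $\approx_B$ in place of $\sim_B$. Thus $\CK_B\phi$ is true if $\phi$ is defined at some reachable simplex and false at none.

Lemma~\ref{lem.mono} and \eqref{eq.nowhere} remain true, with the same proof. The simplices in a chain witnessing $\approx_B$ can be enlarged to facets, so values at facets can still be computed from facets alone. For a non-empty word $w=a_1\dots a_k\in B^+$, write $\hK_w$ for $\hK_{a_1}\cdots\hK_{a_k}$. Then $\hC_B\phi$ is true at $X$ iff $\hK_w\phi$ is true at $X$ for some $w\in B^+$.

\subsection{An infinitary axiomatization}

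\begin{definition}[Axiomatization $\Sd_\omega$]
Add to $\Sd$, for all $a\in B\subseteq A$,
\[\begin{array}{l|l}
\mathbf{C1}&\hK_a\phi\ent\hC_B\phi\\
\mathbf{C2}&\hK_a\hC_B\phi\ent\hC_B\phi\\
\mathbf{d}_\CK&\hC_B\df\phi\bient\df\hC_B\phi\\
\boldsymbol\omega&\neg(\hK_w\phi\et\gamma)\text{ for all }w\in B^+\ /\ \neg(\hC_B\phi\et\gamma)
\end{array}\]
\end{definition}

\begin{theorem}\label{thm.omega}
Let $\lang$ be $\lang_\G$ or $\lang^\downarrow_\G$. For all $\Theta\subseteq\lang^\CK$ and $\phi\in\lang^\CK$, we have $\Theta\vdash\phi$ in $\Sd_\omega$ iff $\Theta\models\phi$.
\end{theorem}
\begin{proof}
Soundness follows as in Proposition~\ref{prop.sound} from the remarks above. For completeness we adapt Section~\ref{sec.complete}. Lemma~\ref{lem.order} is unchanged.

Define \emph{contexts} by $E::=[\,]\mid\hD_G(\varepsilon\et E)$, where $G\in\G$ and $\varepsilon$ is a formula. A formula has the form $E[\hC_B\psi]$ in at most one way. By {\bf C1}, {\bf C2} and Lemma~\ref{lem.order}, we have $E[\hK_w\psi]\leq E[\hC_B\psi]$ for $w\in B^+$. Call a saturated set \emph{witnessed} if, whenever it contains $E[\hC_B\psi]$, it contains $E[\hK_w\psi]$ for some $w\in B^+$.

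Suppose that the set $\Pi$ in Lemma~\ref{lem.ext} also satisfies
\begin{equation}\label{eq.wit}
\delta\et E[\hC_B\psi]\in\Pi\quad\text{implies}\quad\delta\et E[\hK_w\psi]\in\Pi\text{ for some }w\in B^+.
\end{equation}
Then $\Delta$ can be chosen witnessed. Indeed, if $\xi_i=E[\hC_B\psi]$ and $\delta_i\et\xi_i\in\Pi$, take $\delta_{i+1}=\delta_i\et E[\hK_w\psi]\in\Pi$. Since $\delta_{i+1}\leq\delta_i\et\xi_i$, the rest of that proof is unaffected.

We used Lemma~\ref{lem.ext} for two kinds of sets $\Pi$. The set of non-refutable formulas satisfies \eqref{eq.wit}, by induction on $E$. The base case is rule $\boldsymbol\omega$. The step holds because $\delta\et\hD_G(\varepsilon\et\xi)$ is refutable iff $(\hD_G\delta\et\varepsilon)\et\xi$ is. The set $\{\delta\mid\hD_G\delta\in\Gamma\}$ satisfies \eqref{eq.wit} if $\Gamma$ is witnessed, since $\hD_G(\delta\et E)$ is a context. So we can build the tree from witnessed sets only.

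Lemma~\ref{lem.rel}.4 has one new case. If $\df\hC_B\xi\in\Gamma$, then $\hC_B\df\xi\in\Gamma$, so $\Gamma$ contains some $\hK_w\df\xi$, and $A(\Gamma)\neq\emptyset$. Lemma~\ref{lem.tree} is unchanged. Now $\hC_B\theta\in\Gamma_n$ iff $\hK_w\theta\in\Gamma_n$ for some $w\in B^+$. Each simplex in a chain can be enlarged to some $X_m$, so repeated use of Lemma~\ref{lem.tree}.1 shows that this holds iff $\theta\in\Gamma_m$ for some $m$ with $X_n\approx_BX_m$. The case $\hC_B\psi$ of Lemma~\ref{lem.truth} now follows like the case $\hD_B\psi$, using $\mathbf d_\CK$. We conclude as in the proof of Theorem~\ref{thm.main}.
\end{proof}

\subsection{Three or more agents}

Example~\ref{ex.intro} shows that the usual induction rule is unsound. We now show that no finite set of sound rules can take its place. A local variable of $a$ is defined wherever $a$ is alive, but a formula letter can be instantiated so that it is undefined in the middle of a long path. A rule can therefore follow along that path only the local variables that it displays.

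\begin{theorem}\label{thm.nonfinite}
Let $|A|\geq3$ and $k\in\mathbb N$. Let $S$ be a set of sound schematic rules for $\lang_\G^\CK$, the language without life atoms, each containing at most $k$ distinct local variables. Then some valid formula is not derivable in $S$. In particular, no finite set of sound schematic rules derives all valid formulas of $\lang_\G^\CK$.
\end{theorem}
\begin{proof}
Fix distinct agents $a,b,c$, let $n=k+1$, and fix distinct variables $p_e^1,\dots,p_e^n\in P_e$ for $e\in\{a,b\}$. Let $\pi_e$ be a Boolean formula in these variables saying that an odd number of them is true. Put
\[ \eta=\neg\big(\pi_a\et\CK_{\{a,b\}}(\pi_a\eq\pi_b)\et\hC_{\{a,b\}}\neg\pi_a\big). \]
This formula is valid. Indeed, let the first two conjuncts be true at $X$. In any $Y\approx_{\{a,b\}}X$ that has both an $a$-vertex and a $b$-vertex, these have the same parity. By induction along a chain from $X$, all $a$- and $b$-vertices of reachable simplices have odd parity. So the third conjunct is not true at $X$.

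\medskip\noindent\emph{A structure falsifying $\eta$.}
Let $N$ be the ordinary two-valued Kripke model whose worlds are the pairs $(s,t)$ of subsets of $\{1,\dots,n\}$ with $|s|\equiv|t|\pmod2$. A world is \emph{even} or \emph{odd} according to this parity. At $(s,t)$, the variable $p_a^i$ is true iff $i\in s$, the variable $p_b^i$ is true iff $i\in t$, and all other variables are false. We divide the modalities into four types and give them the following accessibility relations.
\[\begin{array}{l|l|l}
\text{type}&\text{modalities}&\text{relation in }N\\\hline
a&\hK_a,\text{ and }\hC_B\text{ with }B\cap\{a,b\}=\{a\}&\text{same }s\\
b&\hK_b,\text{ and }\hC_B\text{ with }B\cap\{a,b\}=\{b\}&\text{same }t\\
\text{global}&\hC_B\text{ with }a,b\in B&\text{all pairs of worlds}\\
\text{trivial}&\text{all others}&\text{identity}
\end{array}\]
The global relation is deliberately too large, as it joins even and odd worlds. As a result, $\eta$ is false at the odd worlds. It remains to show that every instance of a rule of $S$ preserves the property of being true throughout $N$.

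Consider an instance whose premises are true throughout $N$. We may assume that the local variables of the rule have already been replaced, so that only letters are substituted. For a subschema $\theta$ of the rule, let $\I\theta$ be the set of worlds at which its instance is true. Let $r$ bound the modal depth of the schemata in the rule. As $n>k$, there is an $i$ such that neither $p_a^i$ nor $p_b^i$ occurs in the rule. The map
\[ \tau(s,t)=(s\mathbin\triangle\{i\},\,t\mathbin\triangle\{i\}) \]
exchanges even and odd worlds. It preserves the relations of $N$ and the values of the local variables in the rule.

\medskip\noindent\emph{A simplicial model imitating $N$.}
Let $h=2r+4$. For an even world $u=(s,t)$ and a \emph{level} $j\in\{0,\dots,h\}$, let $F(u,j)$ consist of the vertices
\[ (a,s,\lfloor j/2\rfloor)\qquad\text{and}\qquad(b,t,\lceil j/2\rceil), \]
together with $(e,u,j)$ for all $e\in A\setminus\{a,b\}$ if $j\in\{0,h\}$. The colour of a vertex is its first entry. The two displayed vertices determine $u$ and $j$, so these sets are the facets of a complex.

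For each letter $x$ of the rule choose a different variable $q_x\in P_c$ that does not occur in the rule. Label $(a,s,\cdot)$ with $\{p_a^m\mid m\in s\}$ and $(b,t,\cdot)$ with $\{p_b^m\mid m\in t\}$. Label $(c,u,0)$ with $\{q_x\mid u\in\I x\}$ and $(c,u,h)$ with $\{q_x\mid\tau u\in\I x\}$. All other labels are empty. Call this model $\C$.

Each vertex of a colour other than $a,b$ lies in just one facet. The modalities therefore act on facets as follows.
\begin{itemize}
\item Those of type $a$ relate the facets with the same $s$ and the same $\lfloor j/2\rfloor$. Those of type $b$ relate the facets with the same $t$ and the same $\lceil j/2\rceil$.
\item Global modalities relate all facets. Indeed, two facets of one level are joined by an $a$-step followed by a $b$-step, and $F(u,j)$ shares its $a$-vertex or its $b$-vertex with $F(u,j+1)$.
\item Trivial modalities relate a facet at most to itself, and whether they do depends only on its level.
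\end{itemize}

Let $\theta^*$ result from the subschema $\theta$ by replacing each letter $x$ with $q_x$. By induction, whether $\theta^*$ is defined at $F(u,j)$ depends only on $j$. It is defined at levels $0$ and $h$, where all agents are alive. Call $\theta$ \emph{exposed} if some letter occurs in it outside the scope of all global modalities. Two further inductions give:
\begin{itemize}
\item[(i)] If $\theta$ is not exposed, then $\I\theta$ is invariant under $\tau$. Here we use that a schema beginning with a global modality holds at all worlds or at none.
\item[(ii)] If $\theta$ is exposed and $\theta^*$ is defined at level $j$, then $\min(j,h-j)$ is at most the modal depth of $\theta$. Here we use that $q_x$ is defined only at levels $0$ and $h$, and that a non-global modality changes the level by at most one.
\end{itemize}
Put $g(u,j)=u$ if $j\leq r+2$, and $g(u,j)=\tau u$ otherwise. Every world of $N$ has the form $g(u,0)$ or $g(u,h)$.

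\medskip\noindent\emph{Claim. If $\theta^*$ is defined at $F(u,j)$, then it is true there iff $g(u,j)\in\I\theta$.}

\smallskip
We use induction on $\theta$. For letters the claim holds by the labelling. For local variables of the rule it holds by the labelling and the choice of $\tau$. The connectives and the trivial modalities are immediate.

Let $M$ be global. Then $M\theta^*$ is true iff $\theta^*$ is true at some facet. By the induction hypothesis, and since $\theta^*$ is defined at levels $0$ and $h$, this holds iff $\I\theta\neq\emptyset$, as required.

Let $M$ be of type $a$, and let $M\theta^*$ be defined at $F(u,j)$. The set $J$ of levels $l$ with $\lfloor l/2\rfloor=\lfloor j/2\rfloor$ at which $\theta^*$ is defined is then non-empty. By the induction hypothesis, $M\theta^*$ is true at $F(u,j)$ iff $g(u',l)\in\I\theta$ for some $l\in J$ and some even $u'$ with the same first entry as $u$. We may replace $g(u',l)$ by $g(u',j)$ here. For if they differ, then $\{j,l\}=\{r+2,r+3\}$ and $\min(l,h-l)>r$. In that case $\theta$ is not exposed by (ii), and $\I\theta$ is invariant under $\tau$ by (i). As $u'$ varies, $g(u',j)$ ranges over all worlds with the same first entry as $g(u,j)$. So the condition says that $g(u,j)\in\I{M\theta}$. Type $b$ is treated in the same way, and the claim is proved.

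\medskip
By the claim, the starred premises are false at no facet, so they are valid in $\C$. As the rule is sound, the starred conclusion is valid in $\C$. It is defined at levels $0$ and $h$, and hence true there. By the claim, the original conclusion is true throughout $N$. Thus every formula derivable in $S$ is true throughout $N$, and $\eta$ is not derivable.
\end{proof}

\subsection{Two agents}

The third agent in Theorem~\ref{thm.nonfinite} is necessary. We use the following classical result \cite{HM}. Over Kripke models with two equivalence relations, the two-valued logic of individual knowledge and common knowledge has a finite, complete schematic axiomatization whose rules preserve truth throughout a model.

\begin{proposition}\label{prop.two}
If $|A|=2$, a finite set of sound schematic rules derives all valid formulas of $\lang_\G^\CK$.
\end{proposition}
\begin{proof}
Let $A=\{a,b\}$. Let $H$ be the classical system just mentioned, written with diamonds as primitives, together with the axioms $\hK_ep_e\imp p_e$ and $\hC_{\{e\}}\phi\eq\hK_e\phi$ for $e\in A$, and $\hD_A\phi\eq\phi$ if $A\in\G$.

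Every valid formula $\psi$ is derivable in $H$. To see this, first eliminate $\hC_{\{e\}}$ and $\hD_A$ by the added axioms, which does not change truth at facets of pure models. Let $\lambda$ be the conjunction of the axioms $\hK_ep_e\imp p_e$ for the variables of $\psi$. If $\psi$ is not derivable, neither is $\CK_A\lambda\imp\psi$. So $\psi$ fails in a Kripke model in which $\lambda$ holds everywhere. Take the equivalence classes of each agent as that agent's vertices, and send each world to the edge formed by its two classes. This map onto the facets of a pure model preserves and reflects both relations and the variables of $\psi$. Hence $\psi$ is not valid.

Our system consists of $\Sd$, {\bf C1}, $\mathbf d_\CK$, the rules $\hC_{\{e\}}\phi\ent\hK_e\phi$, and:
\begin{itemize}
\item[(a)] the axioms and rules of $H$, with each premise and conclusion $\theta$ replaced by $\neg(\top_A\et\neg\theta)$;
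\item[(b)] $\neg(\top_a\et\gamma),\ \neg(\top_b\et\gamma)\ /\ \neg\gamma$;
\item[(c)] $\neg(\phi\et\gamma),\ \neg(\hK_e\top_f\et\gamma)\ /\ \neg((\top_e\et M\phi)\et\gamma)$, for each primitive modality $M$ and $\{e,f\}=A$.
\end{itemize}
With two agents, each facet is an edge or an isolated vertex. The edges form a Kripke model on which the semantics is two-valued and the added axioms hold, so (a) is sound. Rule (b) is sound because facets are non-empty. Rule (c) is sound because $\hK_e\top_f$ is true at every edge, while at an isolated vertex the truth of $M\phi$ implies that of $\phi$.

Let $\gamma$ be true nowhere in any model. By {\bf DN}, (b) and symmetry, it suffices to show that $\top_a\et\gamma$ is refutable, with $\Theta=\emptyset$. Lemmas~\ref{lem.order}, \ref{lem.ext} and~\ref{lem.exist} hold for the present system, with the same proofs. Suppose that $\top_a\et\gamma$ is not refutable, and extend it to a saturated set $\Gamma$ by Lemma~\ref{lem.ext}, where $\Pi$ is the set of non-refutable formulas.

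If $\hK_a\top_b\in\Gamma$, then Lemma~\ref{lem.exist} gives a saturated set containing $\top_b$ and $\hK_a\gamma$, and hence $\top_A\et\neg\neg\hK_a\gamma$. But $\neg\hK_a\gamma$ is valid and so derivable in $H$, which makes that conjunction refutable by (a). Therefore $\hK_a\top_b\notin\Gamma$, and $\top_b\notin\Gamma$ by {\bf T}.

By (c) and the maximality of $\Gamma$, if $M\phi\in\Gamma$ then $\phi\in\Gamma$. The converse holds for $M\in\{\hK_a,\hC_{\{a\}},\hC_A\}$ by {\bf T} and {\bf C1}. For every other modality we have $M\phi\leq\top_b$, so $M\phi\notin\Gamma$. These are the truth conditions in the model consisting of one $a$-vertex labelled $\Gamma\cap P_a$. The induction of Lemma~\ref{lem.truth} now shows that $\gamma$ is true at that vertex, a contradiction.
\end{proof}

\section{Comparison to the literature}\label{sec.comparison}

\paragraph*{Three-valued simplicial logics.}
Completeness for the validities of the basic language is due to \cite{RDK}. That paper also introduced canonical simplices that need not be maximal consistent sets, but decide the formulas that are defined. Our saturated sets follow this idea. The difference is that definability is now recorded by the formulas $\df\phi$ and derived inside the calculus, so that no semantic relation is consulted. The semantics of distributed knowledge and life atoms is that of \cite{DKR}, and life atoms were already suggested in \cite{DK}. In \cite{DKR} these languages are translated into a two-valued logic. Our derivations stay within the three-valued logic.

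\paragraph*{Weak Kleene logic.}
Finite Hilbert systems for the propositional weak Kleene logics are given in \cite{GMR}. For the paraconsistent one they use a method of \cite{SS}, in which rules carry a side formula and are supplemented by structural rules. Our rules $\alpha\ent\beta$, with {\bf W}, {\bf Ex}, {\bf Ct} and {\bf As}, use the same device. The modal weak Kleene logics of \cite{BZ} have external connectives that can assert that a formula is undefined. We have no such connective.

\paragraph*{Modal techniques.}
Rule {\bf Shift} says that the diamond of a symmetric relation is its own conjugate in the sense of \cite{JT}. Using such a rule to reach a deeply nested position is the idea of display calculi \cite{Belnap}. Unravelling into a tree is a standard way to treat distributed knowledge \cite{FHV}. The contexts in the proof of Theorem~\ref{thm.omega} are a dual version of Goldblatt's admissible forms \cite{Goldblatt}. Axioms {\bf NE} and {\bf Max} are taken over from the two-valued logics of \cite{GLR22,GKLR}.

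\section{Further research}\label{sec.further}

\paragraph*{Admissible rules.}
Theorem~\ref{thm.nonfinite} concerns rules that preserve validity in each model, as the rules of $\St$ and the two-valued induction rule do. It does not cover rules that only take valid formulas to valid formulas. We do not know whether finitely many rules of that weaker kind can axiomatize common knowledge for three agents.

\paragraph*{Common knowledge with life atoms.}
Theorem~\ref{thm.omega} covers this language, but Theorem~\ref{thm.nonfinite} does not. In its proof, a premise containing $c_\downarrow$ could detect that $c$ is dead at the intermediate levels. Whether this language has a finite axiomatization remains open.

\end{document}
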